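\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\mf}{\mathfrak}
\newcommand{\tD}{\widetilde\Delta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\PF}{PF}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries\sffamily Hyperpfaffians Modulo a Prime:\\ Partitions into Blocks with Prescribed Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $\beta=L^2$ is even, the partition function of the $M$-particle circular
$\beta$-ensemble is the hyperpfaffian of a Gram $L$-vector. Its terms are indexed
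by the partitions of $\{0,\ldots,LM-1\}$ into $L$-element blocks with equal sums.
We ask what happens when this interval is replaced by an arbitrary set. If
$p=\beta M/2+1$ is prime, the evaluation persists modulo $p$ for every set of
$LM$ residues, up to a Vandermonde factor. This leads to a sharp theorem in
additive combinatorics. Let $L$ be even, $M\geq 2$, and let $p\geq LM$ be prime.
Every $LM$-element subset of $\F_p$ can be split into $L$-element blocks with any
prescribed sums of the correct total if and only if $p\leq L^2M/2+1$. For odd $L$
and distinct prescribed sums, the exact condition is $p\leq (L^2+1)M/2+1$. We
also find the exact threshold for any number of disjoint blocks, drawn from one
set or from several, again with distinct sums when the block size is odd. For one
block this is the threshold of Dias da Silva and Hamidoune, and another special
case is M.~Hall's theorem for groups of prime order.
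\end{abstract}

{\bf MSC2020:} 11B75, 05A18, 15A15, 15A75, 15B52

\section{Introduction}

The circular $\beta$-ensemble consists of $M$ logarithmically repelling particles
on the unit circle $\T$. For even $\beta$, its partition function with respect to
Haar probability measure $\mu$ is
\begin{equation}\label{eq:dyson}
Z=\frac1{M!}\int_{\T^M}\prod_{i<k}|x_k-x_i|^\beta\,d\mu^M(\mathbf x)
 =\frac1{M!}\,\frac{(\beta M/2)!}{((\beta/2)!)^M},
\end{equation}
as conjectured by Dyson \cite{Dyson} and proved by Gunson \cite{Gunson} and
Wilson \cite{Wilson}.

If moreover $\beta=L^2$, then $Z$ is a hyperpfaffian \cite{LT,Sinclair}. In their
work on correlation functions, Sinclair and Wells \cite{SW} write down the
corresponding {\em Gram $L$-vector}. With $N=LM$, it is supported on those
$L$-element subsets of $\{0,\ldots,N-1\}$ whose sum is $L(N-1)/2$. Their
evaluation of its hyperpfaffian therefore presents $Z$ as a signed, weighted count
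of the ways to cut an interval into blocks of equal size and equal sum.

It is natural to ask whether the indices need to form an interval. A typical set
of $N$ integers has no such partition at all. Modulo a prime the situation is
quite different. We show that when $p=\beta M/2+1$ is prime, the evaluation holds
in $\F_p$ for {\em every} set $A$ of $N$ residues, up to the Vandermonde
determinant of $A$. The same is true for every list of block sums with the correct
total. Since $p$ does not divide $Z$, all of these partitions exist.

Our main result extends this existence statement to all primes for which it can
hold. For even $L$, a set $A\subset\F_p$ whose size is a multiple of $L$ and
satisfies
\[
\#A\geq \frac{2(p-1)}{L}
\]
can be split into $L$-element blocks with arbitrary sums of the correct total. As
soon as there are two or more blocks, the statement fails at every smaller size.
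There is an exact threshold for odd $L$ as well, provided the prescribed sums are
distinct. The parity enters because $L$-vectors anticommute when $L$ is odd.

The problem of finding a single block with a given sum was settled by Dias da
Silva and Hamidoune \cite{DH} in their proof of the Erd\H os--Heilbronn
conjecture; see also \cite{ANR}. Their theorem can be used to remove blocks one at
a time, but it stops applying while about $p/L$ elements remain. Theorems which
use up every element have mostly concerned the whole group, or its nonzero
elements. Examples are the theorem of M.~Hall \cite{Hall} on differences of two
permutations, the zero-sum partitions of Friedlander, Gordon and Tannenbaum
\cite{FGT}, and the pairings with prescribed differences of Preissmann and
Mischler \cite{PM}. M\"uyesser and Pokrovskiy \cite{MP} use absorption to treat
random-like subsets of large groups, and the recent preprint \cite{DenseHP} obtains
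asymptotic density thresholds for the Hall--Paige problem. That problem concerns
triples with equal sums, and is complementary to the cases treated here. Sun
\cite{Sun} allows arbitrary sets, and shows that an odd number of them can be
matched up so that the resulting sums are distinct, without prescribing their
values. Our theorems concern arbitrary sets and prescribed values, and are exact
for every prime. We have not found them in the literature.

The method has several antecedents. Exterior algebra is already the tool in
\cite{DH}. Constant term identities have been combined with the polynomial method
by Alon \cite{Alon}, by Karasev and Petrov \cite{KP}, and by K\'arolyi, Nagy,
Petrov and Volkov \cite{KNPV}, among others. The closest of these to our work is
\cite{KP}, where Dyson's identity gives disjoint translates of sets
$X_1,\ldots,X_m\subset\F_p$ whenever $\sum_i\lceil(\#X_i)^2/2\rceil<p$. There the
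shapes of the blocks are fixed and their sums are free, whereas here the sums are
fixed and the shapes are free. Our starting identity, Lemma~\ref{lemma:key}, is a
relative of the hyperpfaffian extension of Torelli's identity by Ehrenborg and Fox
\cite{EF}. One cannot simply appeal to \eqref{eq:dyson}, because the multinomial
coefficient there is divisible by $p$ whenever $\beta/2<p\leq\beta M/2$. We instead
arrange the elements outside the constrained blocks so as to produce a Morris
constant term prime to $p$, and then induct on the number of blocks.

Section~\ref{sec:blocks} sets up the combinatorial problem and illustrates the
answer when $\beta=16$. Section~\ref{sec:alg} collects the algebraic tools. The
theorems are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. An appendix displays the hyperpfaffian congruence in two
small cases.

\section{Blocks and Their Sums}\label{sec:blocks}

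\subsection{Species and Types}

Throughout, $\F$ is a field of characteristic $p$, with the convention that
$p=\infty$ in characteristic zero. As in \cite{SW}, we write
$[N)=\{0,1,\ldots,N-1\}$.

Let $A_1,\ldots,A_c$ be finite subsets of $\F$, which may overlap. We call their
formal disjoint union $A=A_1\sqcup\cdots\sqcup A_c$ a {\em system}, and the $A_j$
its {\em species}. A subset $\mf t\subset A$ has {\em type}
$(\#(\mf t\cap A_j))_{j=1}^c$, and $\Sigma\mf t\in\F$ denotes the sum of its
elements.

Fix positive integers $L_1,\ldots,L_c$. A {\em block} is a subset of $A$ of type
$\mathbf L=(L_1,\ldots,L_c)$. Put
\[
\beta=L_1^2+\cdots+L_c^2,\qquad \kappa=\lceil\beta/2\rceil,\qquad
\vartheta=2\kappa-\beta\in\{0,1\}.
\]
Then $\beta$ has the same parity as the number of elements in a block, and
\begin{equation}\label{eq:small}
L_j\leq\kappa\leq\beta\qquad\text{for every }j.
\end{equation}
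The main case is $c=1$. There a block is an $L$-element subset of a set
$A\subset\F$, and $\beta=L^2$.

\subsection{The Sums of a Single Block}

The theorem of Dias da Silva and Hamidoune \cite{DH} states that, for
$0\leq\ell\leq N$, the $\ell$-element subsets of an $N$-element subset of $\F_p$
have at least $\min\{p,\ell(N-\ell)+1\}$ different sums. The Cauchy--Davenport
inequality states that $\#(X+Y)\geq\min\{p,\#X+\#Y-1\}$ for nonempty
$X,Y\subset\F_p$. Together they give the following.

\begin{lemma}\label{lemma:DH}
Let $A$ be a system in $\F_p$ with $\#A_j=N_j$, and let $0\leq\ell_j\leq N_j$. If
$p\leq 1+\sum_j\ell_j(N_j-\ell_j)$, then every element of $\F_p$ is the sum of a
subset of $A$ of type $(\ell_1,\ldots,\ell_c)$.
\end{lemma}

\subsection{Quadruples}

Take $c=1$, $L=4$ and $M=5$, so that $\beta=16$. Theorem~\ref{thm:main} will show
that any $20$ residues modulo $41$ can be split into five quadruples with any five
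sums of the correct total.

At the next prime this is false. Let $A=[20)\subset\F_{43}$, and prescribe the sums
$29,30,30,30,28$, whose total is correct. As an integer, the sum of a quadruple is
at most $70$, which is less than $29+43$. So the first four quadruples would have
integer sums totalling at most $119$. But sixteen distinct nonnegative integers
total at least $120$.

\section{Hyperpfaffians and Constant Terms}\label{sec:alg}

\subsection{Signs and Weights}

Suppose first that $c=1$, and fix an ordering of $A$. Let $V$ have basis
$\{\mathbf e_a:a\in A\}$. If $\mf t\subset A$ has elements $a_1,\ldots,a_\ell$ in
this order, set
\[
\mathbf e_{\mf t}=\mathbf e_{a_1}\wedge\cdots\wedge\mathbf e_{a_\ell}
\qquad\text{and}\qquad
\tD\mf t=\prod_{u<v}\frac{a_v-a_u}{v-u}.
\]
Empty products equal $1$. When $\#A\leq p$, every $\tD\mf t$ is defined and
nonzero in $\F$.

For a multivector $\alpha$ of top degree, $\ast\alpha$ is its coefficient of
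$\mathbf e_A$. The sign of an ordered partition
$\vec{\mf t}=(\mf t_1,\ldots,\mf t_m)$ of $A$ is
$\sgn\vec{\mf t}=\ast(\mathbf e_{\mf t_1}\wedge\cdots\wedge\mathbf e_{\mf t_m})$.
If $L$ is even, $\#A=LM$ and $M<p$, the {\em hyperpfaffian} of
$\gamma\in\Lambda^LV$ is $\PF\gamma=\ast\gamma^{\wedge M}/M!$.

For several species, we define $\tD\mf t$ and $\sgn\vec{\mf t}$ to be the products
of the corresponding quantities over the species. Exchanging two blocks in an
ordered partition takes $L_j$ transpositions in species $j$, and so multiplies the
sign by $(-1)^\beta$.

\subsection{Wronskians and Gram Vectors}

Write $D^u=\frac1{u!}\frac{d^u}{dx^u}$. Let $\ell_1+\cdots+\ell_m=N$. The confluent
Vandermonde identity is
\begin{equation}\label{eq:confluent}
\det\Big[(D^ux^t)(x_i)\Big]=\prod_{i<k}(x_k-x_i)^{\ell_i\ell_k},
\end{equation}
where rows are indexed by $t\in[N)$ and columns by the pairs $(i,u)$ with
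$0\leq u<\ell_i$, in lexicographic order.

For a set $\mf t$ of $L$ nonnegative integers, the Wronskian
$\det[D^ux^a]_{a\in\mf t,\,u\in[L)}$ equals
$\tD\mf t\,x^{\Sigma\mf t-\binom L2}$. The Gram $L$-vector of \cite{SW} is obtained
by integrating these Wronskians against the weight of the ensemble. On the circle,
for even $L$ and $N=LM$, this gives \cite[Sections 4.2 and 4.3]{SW}
\begin{equation}\label{eq:SW}
\PF\Bigg(\sum_{\substack{\mf t\subset[N),\ \#\mf t=L\\ \Sigma\mf t=L(N-1)/2}}
\tD\mf t\;\mathbf e_{\mf t}\Bigg)=\frac1{M!}\,\frac{(\kappa M)!}{(\kappa!)^M}.
\end{equation}

Now take the monomials $x^a$ with $a$ in an arbitrary set $A\subset[p)$, and
average their Wronskians against $x^{\binom L2-s}$ over the $p$th roots of unity.
Reduced modulo $p$, the resulting Gram $L$-vector is
\begin{equation}\label{eq:gram}
\gamma_A(s)=\sum_{\substack{\mf t\subset A,\ \#\mf t=L\\ \Sigma\mf t=s}}
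\tD\mf t\;\mathbf e_{\mf t},\qquad s\in\F_p.
\end{equation}
If $\gamma_A(s_1)\wedge\cdots\wedge\gamma_A(s_n)\neq0$, then $A$ contains disjoint
blocks with sums $s_1,\ldots,s_n$.

\subsection{The Morris Identity}

For integers $n\geq1$ and $a,b,\kappa\geq0$, the identity of Morris
\cite{Morris} (see also \cite{KNPV}) states that the constant term of
\[
\prod_{i=1}^n(1-1/x_i)^a(1-x_i)^b\prod_{i\neq k}(1-x_i/x_k)^\kappa
\]
is
\begin{equation}\label{eq:morris}
\mathcal M_n(a,b,\kappa)=\prod_{j=0}^{n-1}
\frac{(a+b+j\kappa)!\,((j+1)\kappa)!}{(a+j\kappa)!\,(b+j\kappa)!\,\kappa!}.
\end{equation}
The case $a=b=0$ is Dyson's constant $(\kappa n)!/(\kappa!)^n$.

We write $\Delta(\mathbf x)=\prod_{i<k}(x_k-x_i)$, and denote by
$[\mathbf x^{\mathbf d}]P$ the coefficient of $\prod_ix_i^{d_i}$ in $P$. The next
lemma restates \eqref{eq:morris} in a form covering both parities of $\beta$.

\begin{lemma}\label{lemma:morris}
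Let $g_i=\kappa(n-1)+a-\vartheta(i-1)$ for $1\leq i\leq n$. Then
\[
[\mathbf x^{\mathbf g}]\ \Delta(\mathbf x)^\beta\prod_{i=1}^n(1-x_i)^{a+b}
=(-1)^{an+\kappa\binom n2}\,\frac{\mathcal M_n(a,b,\kappa)}{(n!)^\vartheta}.
\]
If $a+b\leq\kappa$ and $\kappa n<p$, this integer is nonzero in $\F$.
\end{lemma}

\begin{proof}
Let $G=\Delta(\mathbf x)^\beta\prod_i(1-x_i)^{a+b}$ and $g=\kappa(n-1)+a$. We have
\[
(x_k-x_i)^2=-x_ix_k(1-x_i/x_k)(1-x_k/x_i)
\qquad\text{and}\qquad 1-x_i=-x_i(1-1/x_i).
\]
Hence the coefficient of $(x_1\cdots x_n)^g$ in $\Delta^\vartheta G$ is
$(-1)^{an+\kappa\binom n2}\mathcal M_n(a,b,\kappa)$. This is the formula when
$\vartheta=0$. When $\vartheta=1$ the polynomial $G$ is antisymmetric. Each of the
$n!$ terms of $\Delta=\sum_\sigma\sgn(\sigma)\prod_ix_i^{\sigma(i)-1}$ then
contributes $[\mathbf x^{\mathbf g}]G$ to that coefficient, and the formula follows.

If $a+b\leq\kappa$, every factorial in the formula has argument at most $\kappa n$.
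This proves the last statement.
\end{proof}

\section{Results}\label{sec:results}

Let $A$ be a system with $\#A_j=L_jM$ for every $j$. Call a list
$s_1,\ldots,s_M\in\F$ {\em admissible} for $A$ if $s_1+\cdots+s_M=\Sigma A$ and, in
case $\beta$ is odd, the $s_i$ are distinct.

\begin{thm}\label{thm:main}
Let $M\geq2$, and let $p$ be a prime with $L_jM\leq p$ for every $j$. The following
are equivalent.
\begin{enumerate}
\item[(a)] For every system $A$ in $\F_p$ with $\#A_j=L_jM$, and every admissible
list $s_1,\ldots,s_M$, there is a partition of $A$ into blocks
$\mf t_1,\ldots,\mf t_M$ with $\Sigma\mf t_i=s_i$.
\item[(b)] $p\leq\kappa M+1$.
\end{enumerate}
\end{thm}

For a single set, condition (b) reads $\#A\geq2(p-1)/L$ when $L$ is even and
$\#A\geq2L(p-1)/(L^2+1)$ when $L$ is odd. The critical densities for $L=3,4,5,6$ are
thus $3/5$, $1/2$, $5/13$ and $1/3$.

Distinctness cannot simply be dropped when $\beta$ is odd. For $L=3$, $M=2$ and
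$p=11$, the list $2,2$ has the correct total for $A=[6)$, but no triple in $A$ has
sum $2$ modulo $11$.

For $\mathbf L=(1,\ldots,1)$ with $c$ even, the theorem says that $c$ subsets of
$\F_p$ of common size $M\geq2(p-1)/c$ can be written as the rows of a $c\times M$
array with any column sums of the correct total. The case $c=2$, $M=p$ is Hall's
theorem \cite{Hall} for the group $\F_p$.

Parts of unequal size, odd or even, can be handled at the cost of a factor of at
most two in the density.

\begin{cor}\label{cor:sizes}
Let $L$ be even and $A\subset\F_p$. Suppose $\#A=\ell_1+\cdots+\ell_m$, where every
$\ell_i\geq L$ and
\[
\sum_{i=1}^m\lfloor\ell_i/L\rfloor\geq\frac{2(p-1)}{L^2}.
\]
This inequality holds in particular when $\#A\geq4p/L$. Then for any
$s_1,\ldots,s_m\in\F_p$ with total $\Sigma A$, there is a partition of $A$ into
parts of sizes $\ell_1,\ldots,\ell_m$ and sums $s_1,\ldots,s_m$.
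\end{cor}

\subsection{Disjoint Blocks}

We next ask for $n\geq1$ disjoint blocks which need not exhaust $A$. Write
\begin{equation}\label{eq:H}
\#A_j=N_j=L_jn+h_j\quad\text{with }h_j\geq0,
\qquad\text{and}\qquad H=\sum_{j=1}^cL_jh_j.
\end{equation}

\begin{thm}\label{thm:packing}
In the notation \eqref{eq:H}, suppose $H\geq1$, and let $p$ be a prime with
$N_j\leq p$ for every $j$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every system $A$ in $\F_p$ with $\#A_j=N_j$, and all
$s_1,\ldots,s_n\in\F_p$ (distinct if $\beta$ is odd), there are disjoint blocks
$\mf t_1,\ldots,\mf t_n\subset A$ with $\Sigma\mf t_i=s_i$.
\item[(b)] $p\leq H+(n-1)\min\{H,\kappa\}+1$.
\end{enumerate}
\end{thm}

Consider a single set of size $N$, with $L$ even and $N-Ln\geq L/2$. Then (b) becomes
\[
p\leq L(N-L)-\frac{L^2}2(n-1)+1.
\]
For $n=1$ this is the threshold of Dias da Silva and Hamidoune. Applying their
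theorem $n$ times in succession requires $p\leq L(N-L)-L^2(n-1)+1$. So each
additional block costs exactly half of what the greedy argument charges.

\subsection{Forbidden Sums}

Both theorems will be deduced from a statement valid over any field, in which each
block has to avoid a list of sums.

\begin{thm}\label{thm:avoid}
Let $A$ be a system in $\F$ with sizes as in \eqref{eq:H}. Suppose $\kappa n<p$, and
let $d<p$ be an integer with
\[
\kappa(n-1)\leq d\leq\kappa(n-1)+H.
\]
Let $X_1,\ldots,X_n\subset\F$ satisfy $\#X_i\leq d-\vartheta(i-1)$. Then there are
disjoint blocks $\mf t_1,\ldots,\mf t_n\subset A$ with $\Sigma\mf t_i\notin X_i$ for
every $i$. If $\beta$ is odd, they may be chosen with distinct sums.
\end{thm}

For instance, when $L$ is even, any $LM$ distinct complex numbers can be split into
$L$-element blocks whose sums avoid any $L^2(M-1)/2$ given values.

In characteristic zero a closed form for the constant term is unnecessary. It is
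enough to know that the partition function of a circular log-gas with charges
$\ell_1,\ldots,\ell_m$ is positive, and this allows unequal sizes.

\begin{thm}\label{thm:charzero}
Let $\F$ have characteristic zero, and let $A\subset\F$ have
$N=\ell_1+\cdots+\ell_m$ elements, where the $\ell_i$ are positive and at most one is
odd. If $X_1,\ldots,X_m\subset\F$ satisfy $\#X_i\leq\ell_i(N-\ell_i)/2$, then there
is a partition of $A$ into parts $\mf t_i$ with $\#\mf t_i=\ell_i$ and
$\Sigma\mf t_i\notin X_i$. The statement becomes false if any one of the bounds on
$\#X_i$ is increased by $1$.
\end{thm}

\subsection{Hyperpfaffian Evaluations Modulo $p$}

At the threshold of Theorem~\ref{thm:main}, the weighted count of partitions can be
found exactly. Apart from their total, it does not depend on the prescribed sums.

\begin{prop}\label{prop:eval}
Let $L$ be even, $\kappa=L^2/2$ and $M\geq2$, and suppose $p=\kappa M+1$ is prime.
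Let $A\subset\F_p$ have $LM$ elements. If $s_1+\cdots+s_M=\Sigma A$, then in $\F_p$
\[
\ast\big(\gamma_A(s_1)\wedge\cdots\wedge\gamma_A(s_M)\big)
=\frac{(\kappa M)!}{(\kappa!)^M}\,\tD A\neq0.
\]
In particular,
\[
\PF\gamma_A\Big(\frac{\Sigma A}M\Big)
=\frac1{M!}\,\frac{(\kappa M)!}{(\kappa!)^M}\,\tD A.
\]
\end{prop}

For $A=[N)$ we have $\tD A=1$, and every block sum is within $\kappa(M-1)<p$ of
$L(N-1)/2$. The second formula is then \eqref{eq:SW} reduced modulo $p$.

\subsection{Future Directions}

We have not determined the threshold for odd $L\geq3$ with repeated sums.
Corollary~\ref{cor:sizes}, applied with $L-1$, shows that $p\leq(L-1)^2M/2+1$ is
sufficient, and Theorem~\ref{thm:main} shows that $p\leq(L^2+1)M/2+1$ is necessary.
The ratio of these bounds tends to $1$ as $L$ grows, but the first gives nothing for
triples. Since $\gamma_A(s)\wedge\gamma_A(s)=0$ for odd $L$, an algebraic proof would
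have to weight the blocks with a common sum in different ways.

It would also be interesting to have a sharp form of Corollary~\ref{cor:sizes}.
Lemma~\ref{lemma:key} suggests studying the coefficients of
$\prod_{i<k}(x_k-x_i)^{\ell_i\ell_k}$ modulo $p$, for which we know no analogue of
\eqref{eq:morris}.

\section{Proofs}\label{sec:proofs}

\subsection{The Proof of Theorem~\ref{thm:avoid}}

We begin with an identity which separates the set $A$ from the degrees of the
constraints.

\begin{lemma}\label{lemma:key}
Let $A$ be a system in $\F$ with $\#A_j=N_j\leq p$. For $1\leq i\leq m$ and
$1\leq j\leq c$, let $\ell_{ij}$ be nonnegative integers with $\sum_i\ell_{ij}=N_j$.
Put
\[
P(\mathbf x)=\prod_{i<k}(x_k-x_i)^{\sum_j\ell_{ij}\ell_{kj}}.
\]
Let $f_1,\ldots,f_m\in\F[x]$ be monic of degrees $d_1,\ldots,d_m$, where
$d_1+\cdots+d_m=\deg P$. Then
\begin{equation}\label{eq:key}
\sum_{\vec{\mf t}}\sgn\vec{\mf t}\ \prod_{i=1}^m\tD\mf t_i\,f_i(\Sigma\mf t_i)
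=\tD A\cdot d_1!\cdots d_m!\cdot[\mathbf x^{\mathbf d}]P,
\end{equation}
where the sum is over the ordered partitions of $A$ in which $\mf t_i$ has type
$(\ell_{i1},\ldots,\ell_{ic})$.
\end{lemma}

\begin{proof}
Both sides are polynomials in the elements of $A$ and the coefficients of the $f_i$.
Their coefficients are rational, with denominators which are products of positive
integers less than $\max_jN_j\leq p$. It therefore suffices to prove \eqref{eq:key}
over $\Q$, treating all of these quantities as indeterminates.

Consider one species, with elements $a_1,\ldots,a_N$ and part sizes
$\ell_1,\ldots,\ell_m$. Let $\mathbf E(x)=\sum_ve^{a_vx}\mathbf e_{a_v}$, a vector of
formal power series. Since $D^ue^{ax}=a^ue^{ax}/u!$, the ordinary Vandermonde
determinant gives
\[
\omega_\ell(x):=\mathbf E(x)\wedge D^1\mathbf E(x)\wedge\cdots\wedge
D^{\ell-1}\mathbf E(x)=\sum_{\#\mf t=\ell}\tD\mf t\,e^{x\Sigma\mf t}\,\mathbf e_{\mf t}.
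\]
Hence
\begin{equation}\label{eq:expdet}
\ast\big(\omega_{\ell_1}(x_1)\wedge\cdots\wedge\omega_{\ell_m}(x_m)\big)
=\sum_{\vec{\mf t}}\sgn\vec{\mf t}\ \prod_i\tD\mf t_i\,e^{x_i\Sigma\mf t_i}.
\end{equation}

The left side is the determinant of the matrix with columns $D^u\mathbf E(x_i)$.
That matrix is the product of $[a_v^t/t!]_{v,t}$ and $[(D^ux^t)(x_i)]_{t,(i,u)}$,
where $t$ runs over the nonnegative integers. Expand by Cauchy--Binet as a sum over
$N$-element sets $T$ of values of $t$. The term indexed by $T$ is homogeneous in
$\mathbf x$ of degree $\Sigma T-\sum_i\binom{\ell_i}2$. So only finitely many terms
contribute in each degree, and the least degree occurs only for $T=[N)$. By
\eqref{eq:confluent}, that term is $\tD A\prod_{i<k}(x_k-x_i)^{\ell_i\ell_k}$.

Multiplying \eqref{eq:expdet} over all species, we obtain for the whole system
\[
\sum_{\vec{\mf t}}\sgn\vec{\mf t}\ \prod_i\tD\mf t_i\,e^{x_i\Sigma\mf t_i}
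=\tD A\cdot P(\mathbf x)+(\text{terms of degree greater than }\deg P).
\]
If $g_1+\cdots+g_m\leq\deg P$, comparing coefficients of $\mathbf x^{\mathbf g}$ gives
\[
\sum_{\vec{\mf t}}\sgn\vec{\mf t}\ \prod_i\tD\mf t_i\,(\Sigma\mf t_i)^{g_i}
=\tD A\cdot g_1!\cdots g_m!\cdot[\mathbf x^{\mathbf g}]P.
\]
As $P$ is homogeneous, this vanishes when $g_1+\cdots+g_m<\deg P$. Thus only the
leading terms of the $f_i$ contribute to the left side of \eqref{eq:key}, and the
lemma follows.
\end{proof}

We now prove the theorem. Let $r=d-\kappa(n-1)$, so that $0\leq r\leq H$.

\medskip\noindent{\em Discarding elements.}
If $h_j\geq1$, deleting an element of $A_j$ lowers $H$ by $L_j$. We make such
deletions for as long as $H\geq r$ can be maintained. It is enough to find the blocks
in the resulting system, so we may assume that
\begin{equation}\label{eq:minimal}
H-L_j<r\leq H\qquad\text{whenever }h_j\geq1.
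\end{equation}
We claim that now $N_j\leq p$ for every $j$. If $h_j\leq1$, then
$N_j\leq\kappa n+1\leq p$ by \eqref{eq:small}. If $h_j\geq2$, then
\eqref{eq:minimal} gives $r\geq L_j(h_j-1)+1\geq L_j+h_j-1$, and so
\[
p>d\geq L_j(n-1)+L_j+h_j-1=N_j-1.
\]
Lemma~\ref{lemma:key} is therefore available. For $1\leq i\leq n$, put
$d_i=d-\vartheta(i-1)$. Then $0\leq d_i<p$, and we may choose a monic polynomial
$f_i$ of degree $d_i$ which vanishes on $X_i$. Note that
\begin{equation}\label{eq:degrees}
d_1+\cdots+d_n=\beta\binom n2+nr.
\end{equation}

\medskip\noindent{\em The case $r=0$.}
Since $H\geq L_j$ whenever $h_j\geq1$, \eqref{eq:minimal} forces every $h_j$ to be
zero. Apply Lemma~\ref{lemma:key} with $n$ parts of type $\mathbf L$, so that
$P=\Delta(\mathbf x)^\beta$. The degrees match by \eqref{eq:degrees}. By
Lemma~\ref{lemma:morris} with $a=b=0$, the right side of \eqref{eq:key} is nonzero.

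\medskip\noindent{\em The case $r>0$.}
Some $h_j$ is positive, and we may assume that $h_1\geq1$. Put
\[
a=r-H+L_1\qquad\text{and}\qquad b=L_1-a.
\]
By \eqref{eq:minimal} we have $1\leq a\leq L_1$. Apply Lemma~\ref{lemma:key} with
$n+2$ parts. The first $n$ have type $\mathbf L$. Part $n+1$ is a single element of
$A_1$, and part $n+2$ has type $(h_1-1,h_2,\ldots,h_c)$. Writing $y=x_{n+1}$ and
$z=x_{n+2}$, we have
\[
P=\Delta(x_1,\ldots,x_n)^\beta\,(z-y)^{h_1-1}
\prod_{i=1}^n(y-x_i)^{L_1}(z-x_i)^{H-L_1}.
\]
Take
\[
d_{n+1}=nb+h_1-1,\qquad f_{n+1}(x)=x^{d_{n+1}},\qquad d_{n+2}=0,\qquad f_{n+2}=1.
\]
Since $r+b=H$, equation \eqref{eq:degrees} shows that the $d_i$ add up to
$\beta\binom n2+nH+h_1-1=\deg P$. Also $0\leq d_{n+1}<N_1\leq p$, so every $d_i!$ is
nonzero in $\F$.

To extract $[\mathbf x^{\mathbf d}]P$ we may set $z=0$ and then, by homogeneity,
$y=1$. This turns $P$ into
\[
\pm\,\Delta(x_1,\ldots,x_n)^\beta\prod_{i=1}^nx_i^{H-L_1}(1-x_i)^{a+b}.
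\]
Now $d_i-(H-L_1)=\kappa(n-1)+a-\vartheta(i-1)$. So, up to sign,
$[\mathbf x^{\mathbf d}]P$ is the coefficient computed in Lemma~\ref{lemma:morris}.
It is nonzero in $\F$ because $a+b=L_1\leq\kappa$ and $\kappa n<p$. Again the right
side of \eqref{eq:key} is nonzero.

\medskip\noindent{\em Conclusion.}
In either case, group the terms on the left side of \eqref{eq:key} according to the
vector $(\Sigma\mf t_1,\ldots,\Sigma\mf t_n)$. Some group, belonging say to
$(s_1,\ldots,s_n)$, has a nonzero total. Then $f_i(s_i)\neq0$, so $s_i\notin X_i$,
and any partition in the group supplies the required blocks.

Finally, suppose that $\beta$ is odd and $s_i=s_k$ for some $i\neq k$. Exchanging
$\mf t_i$ and $\mf t_k$ is then a fixed-point-free involution of this group of terms
which reverses the sign of each. The total would be zero, so the $s_i$ are
distinct. \qed

\subsection{The Proof of Theorem~\ref{thm:packing}}\label{subsec:packing}

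Condition (b) is equivalent to the pair of inequalities
\begin{equation}\label{eq:two}
p\leq nH+1\qquad\text{and}\qquad p\leq H+\kappa(n-1)+1.
\end{equation}

\medskip\noindent{\em Sufficiency.}
We induct on $n$. The case $n=1$ is Lemma~\ref{lemma:DH} with $\ell_j=L_j$, so let
$n\geq2$.

Suppose first that $p>\kappa n$. Then Theorem~\ref{thm:avoid} applies with $d=p-1$.
If $\beta$ is even, take $X_i=\F_p\setminus\{s_i\}$. If $\beta$ is odd, take every
$X_i$ to be $\F_p\setminus\{s_1,\ldots,s_n\}$, which has $p-n\leq d-(i-1)$ elements.
The blocks obtained then have distinct sums in $\{s_1,\ldots,s_n\}$, and we reorder
them.

Suppose instead that $p\leq\kappa n$. We have $\sum_jh_j(N_j-h_j)=nH\geq p-1$. By
Lemma~\ref{lemma:DH}, there is a subset $\mf u\subset A$ of type $(h_1,\ldots,h_c)$
with
\[
\Sigma\mf u=\Sigma A-(s_1+\cdots+s_n).
\]
The system $A'=A\setminus\mf u$ has $L_j(n-1)+L_j$ elements of species $j$. For the
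problem of finding $n-1$ blocks in $A'$, the parameter $H$ therefore equals $\beta$.
Since $\beta\geq\kappa$ and $\beta+1\geq2\kappa$,
\[
\beta+(n-2)\min\{\beta,\kappa\}+1\geq\kappa n\geq p.
\]
By induction, $A'$ contains disjoint blocks with sums $s_1,\ldots,s_{n-1}$. The rest
of $A'$ is a block, and its sum is $s_n$ by the choice of $\mf u$.

\medskip\noindent{\em Necessity.}
Take $A_j=[N_j)$ and put $\sigma=\sum_j\binom{L_j}2$. For a block $\mf t$, let
$u(\mf t)$ be its sum as an integer, minus $\sigma$. Then
\begin{equation}\label{eq:single}
u(\mf t)\leq\sum_jL_j(N_j-L_j)=H+\beta(n-1).
\end{equation}
Any $n$ disjoint blocks use $L_jn$ elements of $[N_j)$, and these have total between
$\binom{L_jn}2$ and $\binom{L_jn}2+L_jnh_j$. As
$\binom{L_jn}2-n\binom{L_j}2=L_j^2\binom n2$, it follows that
\begin{equation}\label{eq:total}
\beta\binom n2\leq u(\mf t_1)+\cdots+u(\mf t_n)\leq\beta\binom n2+nH.
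\end{equation}
Note also that $n<p$, because $H\geq1$ forces some $N_j>n$.

Suppose the first inequality in \eqref{eq:two} fails. By \eqref{eq:total}, some
residue is not the total of any $n$ disjoint blocks. Since $n$ is invertible modulo
$p$, we can choose $s$ so that the distinct residues $s,s+1,\ldots,s+n-1$ have that
total. So (a) fails.

Suppose the second inequality fails, so that $p\geq H+\kappa(n-1)+2$. Define integers
\begin{equation}\label{eq:targets}
v_1=(\kappa-\vartheta)(n-1)-1,\qquad
v_i=(\kappa-\vartheta)(n-1)+\vartheta(i-1)\quad(2\leq i\leq n),
\end{equation}
and let $s_i$ be the residue of $\sigma+v_i$. When $\vartheta=1$, the $v_i$ are
strictly increasing and $v_n-v_1\leq n<p$, so the $s_i$ are distinct. For both
parities,
\[
v_1+\cdots+v_n=\beta\binom n2-1\qquad\text{and}\qquad
v_i+p\geq v_1+p>H+\beta(n-1).
\]
By \eqref{eq:single}, a block with sum $s_i$ in $\F_p$ must have $u(\mf t)\leq v_i$.
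Disjoint blocks with these sums would then violate the lower bound in
\eqref{eq:total}. So (a) fails again. \qed

\subsection{The Proof of Theorem~\ref{thm:main}}

Put $n=M-1$. In the notation \eqref{eq:H} we have $h_j=L_j$ and $H=\beta$, and
condition (b) of Theorem~\ref{thm:packing} reads
\[
p\leq\beta+\kappa(M-2)+1=\kappa M+1-\vartheta.
\]
When this holds, we obtain disjoint blocks with sums $s_1,\ldots,s_{M-1}$. The
remaining elements form a block with sum $s_M$.

To finish the proof that (b) implies (a), suppose $\beta$ is odd and $p=\kappa M+1$.
Then $\kappa n<p$, and Theorem~\ref{thm:avoid} applies with
$d=p-2=\kappa(n-1)+H$. Take every $X_i$ to be $\F_p\setminus\{s_1,\ldots,s_M\}$,
which has $p-M=d-(n-1)$ elements. We obtain $M-1$ disjoint blocks whose sums are
$M-1$ different members of $\{s_1,\ldots,s_M\}$. The remaining block has the missing
member as its sum, and we reorder the blocks.

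Conversely, suppose $p\geq\kappa M+2$, and take $A_j=[L_jM)$. The second inequality
in \eqref{eq:two} fails. As shown in Section~\ref{subsec:packing}, no disjoint blocks
have the sums $s_1,\ldots,s_n$ defined by \eqref{eq:targets}. It remains to complete
these to an admissible list.

Let $v_M=\beta n+1$, and let $s_M$ be the residue of $\sigma+v_M$. Then
\[
\sum_{i=1}^M(\sigma+v_i)=M\sigma+\beta\binom M2=\sum_j\binom{L_jM}2,
\]
so the total is correct. If $\beta$ is odd, then $v_1<\cdots<v_M$ and
$v_M-v_1=\kappa M+1<p$, so the $s_i$ are distinct. Thus (a) fails. \qed

\subsection{The Proof of Corollary~\ref{cor:sizes}}

Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the displayed hypothesis does hold
when $\#A\geq4p/L$.

We may assume $m\geq2$. Let $q_i=\lfloor\ell_i/L\rfloor\geq1$ and
$M=q_1+\cdots+q_m$. Choose any disjoint sets $\mf u_i\subset A$ with
$\#\mf u_i=\ell_i-Lq_i$. There are $LM$ elements left, and $p\leq L^2M/2+1$.

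For each $i$, prescribe one block with sum $s_i-\Sigma\mf u_i$ and $q_i-1$ blocks
with sum $0$. These $M$ sums have the correct total for the elements that are left,
so Theorem~\ref{thm:main} provides the blocks. The $i$th part is the union of
$\mf u_i$ with its $q_i$ blocks. \qed

\subsection{The Proof of Theorem~\ref{thm:charzero}}

Let $P=\prod_{i<k}(x_k-x_i)^{\ell_i\ell_k}$ and $d_i=\ell_i(N-\ell_i)/2$. Every
exponent $\ell_i\ell_k$ is even, so the $d_i$ are integers, and their sum is $\deg P$.
On $\T$ we have $(x_k-x_i)^2=-x_ix_k|x_k-x_i|^2$, and hence
\[
[\mathbf x^{\mathbf d}]P
=\pm\int_{\T^m}\prod_{i<k}|x_k-x_i|^{\ell_i\ell_k}\,d\mu^m(\mathbf x)\neq0.
\]
Apply Lemma~\ref{lemma:key} with $f_i$ monic of degree $d_i$ and vanishing on $X_i$.
Some term on the left of \eqref{eq:key} is nonzero, and it gives the partition.

For sharpness take $A=[N)$. In any partition, the numbers
$u_i=\Sigma\mf t_i-\binom{\ell_i}2$ are nonnegative integers with total
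$\sum_{i<k}\ell_i\ell_k=d_1+\cdots+d_m$. Forbid the values $u_i=0,\ldots,d_i-1$ for
every $i$, and also the value $u_i=d_i$ for one chosen $i$. No partition avoids all
of these. \qed

\subsection{The Proof of Proposition~\ref{prop:eval}}

Apply Lemma~\ref{lemma:key} with $M$ parts of size $L$. Take
$f_i(x)=(x-s_i)^{p-1}-1$ for $i<M$, and $f_M=1$. The degrees add up to
$(M-1)\kappa M=\beta\binom M2$, as required.

For $i<M$, the polynomial $f_i$ equals $-1$ at $s_i$ and vanishes elsewhere on
$\F_p$. The sum of the last block is determined by the others. So the left side of
\eqref{eq:key} is
\[
(-1)^{M-1}\ast\big(\gamma_A(s_1)\wedge\cdots\wedge\gamma_A(s_M)\big).
\]
On the right, the factorials contribute $((p-1)!)^{M-1}=(-1)^{M-1}$ by Wilson's
theorem. Setting $x_M=0$, we see that the coefficient is
\[
\big[(x_1\cdots x_{M-1})^{\kappa(M-2)}\big]\ \Delta(x_1,\ldots,x_{M-1})^\beta
=\frac{(\kappa(M-1))!}{(\kappa!)^{M-1}}.
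\]
Here we used Lemma~\ref{lemma:morris} and the fact that $\kappa=L^2/2$ is even.
Finally, $\binom{\kappa M}\kappa=\binom{p-1}\kappa\equiv(-1)^\kappa=1\pmod p$. So this
coefficient is congruent to $(\kappa M)!/(\kappa!)^M$, which is prime to $p$.

The second formula is the case in which all the $s_i$ are equal. \qed

\appendix
\section*{Appendix}

We illustrate Proposition~\ref{prop:eval} with $A=[N)$, computing the weighted counts
as integers before reducing them. These examples are not used in the proofs.

\subsubsection*{Case I: $\beta=4$, $M=3$, $p=7$}

Up to order, there are twelve lists of three residues with total $\Sigma A=1$. The
table distributes the fifteen pairings of $[6)$ among them. A factor of $2$ or $6$
accounts for the orderings of blocks with equal sums.
\[
\begin{array}{c|l|r}
(s_1,s_2,s_3)&\text{pairings}&\text{weighted count}\\ \hline
(0,0,1)&01|25|34&2\cdot3=6\\
(1,1,6)&01|24|35&2\cdot(-4)=-8\\
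(2,2,4)&02|13|45&2\cdot(-4)=-8\\
(3,3,2)&03|12|45&2\cdot3=6\\
(4,4,0)&04|13|25&2\cdot24=48\\
(5,5,5)&05|14|23&6\cdot15=90\\
(6,6,3)&03|15|24&2\cdot24=48\\
(0,2,6)&02|15|34&-8\\
(0,3,5)&03|14|25,\quad 05|12|34&-27+5=-22\\
(1,2,5)&01|23|45,\quad 02|14|35&1+12=13\\
(1,3,4)&04|12|35&-8\\
(4,5,6)&04|15|23,\quad 05|13|24&-16-20=-36
\end{array}
\]
Every count is congruent modulo $7$ to Dyson's constant $6!/2^3=90$.

\subsubsection*{Case II: $\beta=16$, $M=2$, $p=17$}

The quadruples in $[8)$ have sums $6+j$ with $0\leq j\leq16$, so each residue
corresponds to exactly one integer sum. For $j=0$ the only partition is $0123|4567$,
with weight $1$. For $j=1$ it is $0124|3567$, with weight $-16$. For $j=8$ the count is
$\binom{16}8=12870$, by \eqref{eq:SW}. All three are congruent to $1$ modulo $17$.

\end{document}
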